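# Packed Tableaux for Ambiguous Quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a cut-free tableaux calculus for first-order formulas with underspecified scope that is sound and complete for the validity of all readings. If each reading has a classical tableau with at most $b$ branches, then the ambiguous formula has a tableau with at most $u(b)=O(b^{1.894})$ branches, however many readings there are. Here $u(b)$ is the number of leaves of a smallest universal binary tree, and the bound is attained for every $b$. In contrast, calculi that disambiguate one node at a time, in the manner of Monz and de Rijke, are incomplete in general, and may need $k!$ branches for $2k$ ambiguous quantifiers even when $b=1$. In our calculus the dependence on the reading is carried by Boolean circuits, which may be large, and closure is one propositional tautology test. With cuts and a suitable propositional proof system for this test, the calculus polynomially simulates any given system from whose proofs classical proofs of the readings can be extracted in polynomial time.

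## 1 Introduction

A sentence often fixes its logical operators without fixing their relative scope.

(1) a. A guide showed every visitor a painting.

&emsp;&ensp;b. In every class, every boy doesn't sleep.

In (1.a) three quantifiers compete for scope, and in (1.b) the negation may lie above or below *every boy*. With $n$ operators there may be $n!$ readings. Underspecified representations describe all of them in little space, and one would like proofs to be similarly economical.

Rules that work directly on such representations were given by Reyle [Rey95] and by König and Reyle [KR96]; see [MR01] for a survey. The closest work is that of Monz and de Rijke [MR98]. Their calculus $\mathcal{TC}_{up}$ branches on the position of negations and, for quantifiers of a special form, passes to weakest or strongest readings. Their main theorem states that it proves a formula exactly when all readings are classically provable. It gives no bound on branching, and they ask how the wish to delay disambiguation is best combined with rules that require it. Koller and Thater [KT10] later gave an efficient way of reducing a representation to its weakest readings. But there may be factorially many of those too.

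Our aim is a completeness theorem with a bound on branching that does not involve the number of readings. We introduce a calculus $\mathcal{TC}_g$ whose entries carry *guards*, Boolean circuits that say for which readings an entry counts. Its rules have no conditions on the form or polarity of quantifiers. We prove the following.

- $\mathcal{TC}_g$ is sound and complete. If every reading has a closed classical tableau with at most $b$ branches, then $u(b)\le b^2$ branches suffice, and this is the exact worst case. Apart from its guards, the tableau has size polynomial in the formula and in the *largest* of the classical tableaux (Theorem 13).
- With cuts, and with guards and the certificate of closure counted, the calculus polynomially simulates every system that allows polynomial-time extraction of classical proofs. The propositional system used for the certificate depends on the system simulated. A best system with such extraction exists exactly if a p-optimal propositional proof system does (Theorem 17).
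- Calculi that disambiguate one node at a time are incomplete when a representation has a variable bound outside it, so the completeness claims of [MR98] need a correction (Proposition 5). They also need $k!$ branches on formulas for which we have one-branch proofs of polynomial total size, certificate included (Theorem 18).

We do not claim that guards are always small. Unless NP = coNP, no sound system has proofs of total size polynomial in the formula and its largest classical proof (Theorem 17).

Several ingredients come from elsewhere. Attaching Boolean contexts to shared material is due to Maxwell and Kaplan [MK91]; see also [Cro05, EW11]. Lettmann and Peltier [LP18] merge similar literals in tableaux for unambiguous clauses. Our programmable tableaux follow the idea of universal circuits [Val76], and the universal trees are those of [HWY10, GL17]. The simulation theorem is modelled on Chew's theorem for quantified Boolean formulas [Che21], and is related to implicit proofs [Kra04].

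Section 2 sets up the representations. Section 3 fixes the semantics and examines local disambiguation. Section 4 presents the calculus and the main theorems, Section 5 works out the factorial separation, and Section 6 concludes.

## 2 Representing Readings

We use first-order logic with function symbols, without equality, and with $\neg,\wedge,\vee,\to,\forall,\exists$. Terms, formulas and circuits are stored with sharing, as directed acyclic graphs. We first recall the language of [Bos95, MR98].

**Definition 1 (Underspecified Formulas).** An *underspecified representation* (UR) consists of finitely many labeled *fragments*, one of which is the top, and a set of scope constraints. A fragment is a formula in which *holes* may replace subformulas; each hole occurs once. A constraint requires a label or hole to lie below another. A *plugging* is a bijection from the holes to the other labels than the top that assembles the fragments into one tree satisfying the constraints.

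The *u-formulas*, forming the language $\mathcal L^u$, are built from atoms and URs by connectives and quantifiers. Choosing a plugging for each occurrence of a UR in $\varphi$ gives a *total disambiguation*. The set of these is $\delta(\varphi)$. Substitution in a u-formula acts on the free variables of each disambiguation.

Any further polynomial-time condition on pluggings, such as the join condition of [MR98], may be counted among the constraints.

It is convenient to describe pluggings by propositional *choice variables*. A *guard* is a Boolean circuit over these variables. *Conditional terms* are built like terms, with the extra constructor $(g\,?\,s:t)$ for a guard $g$. A truth assignment $\rho$ turns a conditional term $t$ into an ordinary term $t^\rho$, by taking the first alternative where the guard is true and the second where it is false. We always simplify $(g\,?\,t:t)$ to $t$.

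**Definition 2 (Choice Graphs).** A *choice graph* $G$ has finitely many vertices, a root $r$, and a guard $\mathit{Adm}$. Each vertex is one of the following:

1. an atom, whose arguments are conditional terms;
2. $\neg w$, $w\circ w'$ or $Qx\,w$, where $w,w'$ are vertices, $\circ$ is a binary connective and $Q$ is a quantifier;
3. a hole, with guarded edges $(p_1,w_1),\dots,(p_m,w_m)$ to vertices.

A *reading* is an assignment $\rho$ that satisfies $\mathit{Adm}$. We require that under every reading each hole has exactly one edge with a true guard, and that deleting its other edges, at all holes, leaves an acyclic graph. Each vertex $v$ then denotes a first-order formula $v^\rho$.

**Example 3.** A u-formula $\varphi$ has a choice graph $G_\varphi$ whose vertices are the subformula occurrences of $\varphi$ and of its fragments. An occurrence of a UR is identified with its top fragment. For each hole $h$ and non-top label $l$ of this occurrence, take a choice variable $p_{h,l}$, and let it guard an edge from $h$ to the fragment $l$. Let $\mathit{reach}_0(l)$ be $1$ for the top label and $0$ for the others, and put

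$$\mathit{reach}_{j+1}(l')=\bigvee_{l}\ \bigvee_{h\text{ in }l}\bigl(\mathit{reach}_j(l)\wedge p_{h,l'}\bigr),\tag{2}$$

where the disjunction is empty if $l'$ is the top. For a UR with $n$ fragments, $\mathit{Adm}$ has the conjunct $\bigvee_{j<n}\mathit{reach}_j(l)$ for every label $l$. Further conjuncts say that the $p_{h,l}$ describe a bijection and that the constraints hold.

The graph is computable in polynomial time. Its readings are the choices of pluggings, and $\delta(\varphi)$ is the set of formulas $r^\rho$.

Choice graphs also describe lexical ambiguity and ambiguous connectives. Two occurrences of a UR can be forced to agree by adding a conjunct to $\mathit{Adm}$.

For cuts we need *extensions* of $G$. An extension adds vertices one at a time, using the predicate and function symbols of $G$ and possibly new variables. A new vertex points only to earlier ones, and a new hole has two edges, guarded by some $p$ and by $\neg p$. The root and $\mathit{Adm}$ are unchanged, so the result is a choice graph with the same readings.

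## 3 Semantics and Local Disambiguation

As in Definition 8 and Theorem 14 of [MR98], a u-formula is *valid* if all its total disambiguations are. Variables left free in a formula to be proved are treated as constants.

Let $\mathcal{TC}$ be the classical signed free-variable tableaux calculus, which is sound and complete [Fit96, HS94]. One kind of quantifier rule introduces a new free variable. The other introduces a new Skolem symbol, applied to a list of variables that includes the free variables of the premise. A tableau is closed if a single substitution, applied at the end, produces complementary atoms on every branch.

**Definition 4 (Local Calculi).** A *local calculus* has signed u-formulas as nodes, and closes tableaux as $\mathcal{TC}$ does. Its steps are the rules of $\mathcal{TC}$, applied to an outermost connective or quantifier, and *local steps*

$$\frac{S:U}{S:\psi_1\ \mid\ \cdots\ \mid\ S:\psi_m}.$$

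Here $S\in\{T,F\}$, $U$ is a UR, and $\emptyset\ne\delta(\psi_j)\subseteq\delta(U)$. Local steps must be sound: whenever a structure and an assignment give some member of $\delta(U)$ the value $S$, they give some member of some $\delta(\psi_j)$ the value $S$.

The total disambiguation calculus $\mathcal{TC}_u$ of [MR98] is local. Local steps also include splitting on the position of a negation, exposing a top fragment, and soundly discarding readings in favour of weaker or stronger ones. These are the operations of $\mathcal{TC}_{up}$, whose rules we understand as acting on the representation at a single node.

**Proposition 5.** *There is a valid u-formula with two readings that no local calculus proves.*

*Proof.* Following (1.b), let $U(z)$ be the UR with the disambiguations

$$d_0(z)=\neg\forall x\,(boy(x,z)\to sleep(x)),\qquad d_1(z)=\forall x\,(boy(x,z)\to\neg sleep(x)).$$

Both readings of

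$$\forall z\,U(z)\to\bigl(\forall z\,d_0(z)\vee\forall z\,d_1(z)\bigr)\tag{3}$$

are valid. Suppose that (3) has a closed local tableau. A conclusion of a local step either has just one disambiguation, or has the two disambiguations $d_0(t),d_1(t)$ for some $t$. In the second case its sign is $T$, and it is again a UR, since $d_0$ and $d_1$ have different main symbols.

Throughout the tableau, replace each UR by the disjunction of its disambiguations. Classical steps remain classical steps. Each local step becomes a case distinction whose premise implies one of its conclusions. The usual soundness argument therefore shows that

$$\forall z\,(d_0(z)\vee d_1(z))\to\bigl(\forall z\,d_0(z)\vee\forall z\,d_1(z)\bigr)$$

is valid. But take the domain $\{0,1\}$, let only $0$ sleep, and let $boy(x,z)$ hold iff $z=1$. Then only $d_1$ holds of $0$, and only $d_0$ holds of $1$. ∎

Thus the completeness half of Theorem 10 of [MR98] fails on the full language $\mathcal L^u$. So does that of their Theorem 14, with the rules understood as above: their quantifier rules apply to $U(t)$ only after the negation has been resolved, and then one reading is left. The trouble is that different instances of one UR can receive different readings. In our calculus all instances share their choice variables.

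## 4 A Packed Tableaux Calculus

From now on a *tree* is a finite rooted tree in which every inner node has two children, whose order is immaterial. We regard a tableau as a tree, its *shape*, with a list of entries at each node. Linear rules extend a list, and branching rules start the lists of two children.

### 4.1 Reasoning with One Reading

We begin with a form of classical tableaux that has no freshness conditions. Let $G$ have the variables $y_1,\dots,y_N$. Add a constant $*$, a constant $c_y$ for each variable $y$, and an $N$-ary Skolem symbol $f_v$ for each quantifier vertex $v$. An *environment* $e$ maps the variables to ground terms over these symbols and those of $G$. The initial environment is $e_0(y)=c_y$. For a reading $\rho$, put

$$sk_\rho(v,e)=f_v(t_1,\dots,t_N),\qquad t_i=\begin{cases}e(y_i)&\text{if }y_i\text{ is free in }v^\rho,\\ *&\text{otherwise.}\end{cases}$$

Canonical Skolem terms of this kind are familiar; compare [BF95].

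**Table 1.** Rules for one reading. The environment is unchanged unless shown.

| Rule | Premise | Conclusion |
|---|---|---|
| (neg) | $T:\neg w$ | $F:w$ |
| | $F:\neg w$ | $T:w$ |
| ($\alpha$) | $T:w\wedge w'$ | either of $T:w$, $T:w'$ |
| | $F:w\vee w'$ | either of $F:w$, $F:w'$ |
| | $F:w\to w'$ | either of $T:w$, $F:w'$ |
| ($\beta$) | $F:w\wedge w'$ | branches $F:w$ and $F:w'$ |
| | $T:w\vee w'$ | branches $T:w$ and $T:w'$ |
| | $T:w\to w'$ | branches $F:w$ and $T:w'$ |
| (inst) | $S:v[e]$ of the form $T:\forall x\,w$ or $F:\exists x\,w$ | $S:w[e,\,x\mapsto t]$, any ground $t$ |
| (sk) | $S:v[e]$ of the form $T:\exists x\,w$ or $F:\forall x\,w$ | $S:w[e,\,x\mapsto sk_\rho(v,e)]$ |
| (hole) | $S:h$ | $S:w_i$, where $\rho$ satisfies $p_i$ |

**Definition 6 ($\rho$-Tableaux).** A *$\rho$-tableau* has entries $S:v[e]$, standing for the signed sentence obtained by applying $e$ to the free variables of $v^\rho$. It starts with $F:r[e_0]$ and uses the rules of Table 1. It is *closed* if each branch has two atomic entries that stand for the same atom with opposite signs. A *$\rho$-tableau with cuts* works over an extension of $G$, which counts towards its size, and may also branch into $T:v[e]$ and $F:v[e]$ for any $v,e$.

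A cut in $\mathcal{TC}$ is likewise on an instance of a formula over the vocabulary of $G$. The terms substituted may be constants $c_y$, free variables, or Skolem terms already introduced on the branch. Tableaux are cut-free unless we say otherwise.

**Lemma 7.** *Let $\rho$ be a reading of $G$.*

1. *If there is a closed $\rho$-tableau, with or without cuts, then $r^\rho$ is valid.*
2. *From $G$, $\rho$ and a closed $\mathcal{TC}$-tableau for $r^\rho$, a closed $\rho$-tableau of the same shape can be computed in polynomial time. The same holds with cuts on both sides.*

*Proof.* 1. Take a structure and values for the $c_y$ that falsify $r^\rho[e_0]$. Interpret $*$ arbitrarily. Interpret $f_v$ so that it returns a witness for $v^\rho$, if $v$ is existential, or a counterexample, if $v$ is universal, whenever one exists under the assignment given by its arguments. The arguments of $sk_\rho(v,e)$ agree with $e$ on the free variables of $v^\rho$. Hence every rule preserves the existence of a branch all of whose entries are correct, and such a branch is not closed.

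2. Add the cut formulas, if any, to $G$. Following the derivation, and inserting steps (hole), write each node as $S:v[e]$, where for now $e$ may contain free variables and the Skolem terms of $\mathcal{TC}$.

Treat the Skolem steps from the top down. Suppose a step with premise $S:v[e]$ introduced $f(\bar X)$. The symbol $f$ occurs in the tableau only in this term. Replace the term everywhere by $sk_\rho(v,e)$, whose variables are among $\bar X$. With sharing, this adds $O(N)$ symbols. The replacement unfolds an explicit definition of $f$. Unfolding the same definition in a closing substitution shows that the closing pairs are still simultaneously unifiable.

Finally, compute a most general unifier of these pairs in shared form, apply it, and replace the remaining free variables by $*$. Since $sk_\rho$ commutes with substitution, the result is a closed $\rho$-tableau. ∎

### 4.2 Reasoning with All Readings

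An entry of the packed calculus has the form $[g]\,X$, where $g$ is a guard and $X$ is $\top$, $\bot$ or $S:v[e]$. Environments now take ground conditional terms as values. The entry is *active* at $\rho$ if $\rho$ satisfies $g$. Its *projection* at $\rho$ is $X$ with all conditional terms evaluated.

Fix guards $m_{v,i}$ that hold at a reading $\rho$ iff $y_i$ is free in $v^\rho$. This is a polynomial-time test, so the guards can be constructed in polynomial time. Let $sk(v,e)$ be $f_v$ applied to the terms $(m_{v,i}\,?\,e(y_i):*)$.

**Definition 8 (Packed Tableaux).** A tableau of $\mathcal{TC}_g$, or *packed tableau*, starts with $[1]\,F:r[e_0]$ and uses four rules.

- **(lin)** Apply (neg), ($\alpha$), (inst) or (sk), keeping the guard. Rule (inst) may use any ground conditional term, and (sk) uses $sk(v,e)$.
- **(hole)** From $[g]\,S:h[e]$ infer $[g\wedge p_i]\,S:w_i[e]$, for any edge $(p_i,w_i)$ of $h$.
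- **(merge)** Take entries $[g_i]\,S:v[e_i]$, for $1\le i\le m$, with the same sign and vertex. Take any guards $q_i$, and put $c_i=q_i\wedge g_i$. Infer $[c_1\vee\dots\vee c_m]\,S:v[e]$, where
$$e(y)=(c_1\,?\,e_1(y):(c_2\,?\,e_2(y):\ \cdots\ e_m(y))).$$
- **(split)** A pair $(X,Y)$ is *available with guard $g$* if $X,Y$ are, in either order, the ($\beta$)-conclusions of an entry on the branch with guard $g$. The *idle pairs* $(\top,\bot)$ and $(\bot,\top)$ are available with guard $1$. Take pairs $(X_i,Y_i)$ available with guards $g_i$, and any guards $q_i$. Put
$$c_i=q_i\wedge g_i,\qquad a_i=c_i\wedge\neg c_1\wedge\dots\wedge\neg c_{i-1}.$$
Create two branches, one with all the entries $[a_i]\,X_i$ and the other with all the entries $[a_i]\,Y_i$.

A packed tableau *with cuts* works over an extension of $G$. The pairs formed by $T:v[e]$ and $F:v[e]$, in either order, are then available with guard $1$.

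A tableau is *closed at $\rho$* if each branch has an active $\bot$, or two active entries that project to complementary atoms. It is *closed* if it is closed at every reading. We write $\vdash_{\mathcal{TC}_g}\varphi$ if $G_\varphi$ has a closed cut-free packed tableau. The *skeleton size* of a tableau is its size when each guard counts as one symbol.

The rule (split) lets different readings use one branching for different formulas. No rule needs to know the polarity of a fragment: it may be reached with both signs, under different guards.

Closure is a propositional condition. Define guards $Eq(s,t)$ expressing $s^\rho=t^\rho$ as follows. Put $Eq(t,t)=1$. Otherwise, if one term is conditional at its root, distinguish cases on its guard. Otherwise take the conjunction of the equalities of the arguments if the head symbols agree, and $0$ if they do not. We need one such guard for each pair of subterms. So from a tableau $\mathcal T$ we obtain in polynomial time a guard $cl(\mathcal T)$ that holds at a reading iff $\mathcal T$ is closed at it. The tableau is closed iff

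$$\mathit{Adm}\to cl(\mathcal T)\tag{4}$$

is a tautology.

To share branchings, we need a shape with room for the proof of every reading.

**Definition 9 (Universal Trees).** A tree $t$ *embeds* in a tree $A$ if it is obtained from a nonempty union of branches of $A$ by contracting the nodes that have one child. Let $u(b)$ be the least number of leaves of a tree in which every tree with at most $b$ leaves embeds.

Gawrychowski and Łopuszański [GL17, Sections 3.1 and 4.1] prove two bounds, for rooted trees of arbitrary degree. Some such tree with $O(n^{1.894})$ nodes contains a subdivision of every binary tree with $n$ nodes. Any such tree that contains a subdivision of every full binary tree with $b$ leaves has $\Omega(b^{1.728})$ leaves. Expanding nodes of high degree and contracting nodes with one child does not change the number of leaves. Hence

$$u(b)=\Omega(b^{1.728})\quad\text{and}\quad u(b)=O(b^{1.894}).\tag{5}$$

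We will also need to compute embeddings. The following simplified form of the constructions in [HWY10, GL17] is enough.

**Lemma 10.** *We have $u(b)\le b^2$. A tree witnessing this, and the embeddings in it, can be computed in time polynomial in $b$.*

*Proof.* We define trees $A_k$ and lists of trees $C_k$. Let $A_1$ be a leaf and $C_1=(A_1)$. The tree $A_{k+1}$ is a path from which the members of $C_k$ hang in order, ending in a node with two copies of $A_k$ as children. The list $C_{k+1}$ is the concatenation of $C_k$, $(A_{k+1})$ and $C_k$.

We claim that every tree with fewer than $2^k$ leaves embeds in $A_k$, and that every list with fewer than $2^k$ leaves in total embeds, member by member, in a sublist of $C_k$. This is clear for $k=1$.

Let $t$ have fewer than $2^{k+1}$ leaves. If it has fewer than $2^k$, use a copy of $A_k$. Otherwise take a lowest node with at least $2^k$ leaves below it. Its two subtrees embed in $A_k$. The trees hanging from the path above it have fewer than $2^k$ leaves in total, so they embed in $C_k$. Thus $t$ embeds in $A_{k+1}$.

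For a list with fewer than $2^{k+1}$ leaves, take the first member at which the running total reaches $2^k$; if there is none, use $C_k$. This member embeds in $A_{k+1}$, and the parts before and after it embed in $C_k$. This proves the claim, and gives the algorithm.

The numbers of leaves satisfy $a_{k+1}=c_k+2a_k$ and $c_{k+1}=2c_k+a_{k+1}$. Hence $a_k+c_k=2\cdot4^{k-1}$. Since $a_k\le c_k$, we get $a_k\le4^{k-1}$. Choose $k$ with $2^{k-1}\le b<2^k$. ∎

The next two lemmas pass between a packed tableau and a family of classical ones.

**Lemma 11 (Projection).** *From a reading $\rho$ and a packed tableau $\mathcal T$ closed at $\rho$, one can compute in polynomial time a closed $\rho$-tableau whose shape embeds in that of $\mathcal T$. It is cut-free if $\mathcal T$ is.*

*Proof.* Walk down from the root. At a split, at most one $a_i$ is true at $\rho$. If it belongs to a $\beta$-pair or a cut pair, visit both children. If it belongs to an idle pair, visit only the child with $\top$. If there is none, visit one child.

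Keep the projections of the active entries at the visited nodes, omitting $\top$. An active conclusion of (lin) or (hole) has an active premise, and the step projects to the corresponding step of Table 1. An active conclusion of (merge) has the same projection as the first premise with $c_i$ true. That premise is active, so the conclusion is a repetition and can be dropped. A split with two visited children projects to ($\beta$) on an active entry, or to a cut. The other splits contribute nothing.

No visited node has an active $\bot$. So every visited branch closes by complementary atoms. ∎

**Lemma 12 (Packing).** *Let $W$ be a set of readings of $G$, and let $A$ be a tree. For each $\rho\in W$, let $\pi_\rho$ be a closed $\rho$-tableau, possibly with cuts, of size at most $s$, whose shape embeds in $A$.*

1. *There is a packed tableau of shape $A$ that is closed at every $\rho\in W$ and has skeleton size polynomial in $|G|$, $s$ and $|A|$. It is cut-free if all the $\pi_\rho$ are.*
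2. *Given a circuit $C$ that maps each $\rho\in W$ to $\pi_\rho$ and its embedding, such a tableau can be computed, guards included, in time polynomial in $|G|$, $|C|$ and $|A|$.*

*Proof.* We build a tableau in which certain guards, the *selectors*, are left open, and then prescribe their values at each $\rho\in W$. The value of any guard or term at $\rho$ depends only on $\rho$ and on the values of the selectors at $\rho$. Every Boolean function has a circuit, so the prescriptions for different readings can be made independently.

*Universal terms.* Over a given finite vocabulary, define conditional terms $T_1,\dots,T_s$. The term $T_j$ uses selectors to choose a head symbol, and for each of its arguments one of $T_1,\dots,T_{j-1}$. For $j=1$ only symbols without arguments are offered. With sharing, $T_s$ has polynomial size. It can be made to evaluate to any term with at most $s$ distinct subterms: list the subterms from the bottom up, repeating the first if necessary, and let the $T_j$ take these values. We call a copy of $T_s$ with its own selectors a *universal term*.

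*A common extension.* This step is needed only if there are cuts. In the extension used by $\pi_\rho$, evaluate the guards of the new vertices at $\rho$, and rename the new variables into a fixed list of $s$ variables. Call the new vertices $n_1,n_2,\dots$, in order.

Now extend $G$ as follows, for $j=1,\dots,s$. A hole with many alternatives abbreviates a chain of holes with two edges, guarded by selectors and their negations.

- Add holes $L_j$ and $R_j$, each choosing among the vertices of $G$ and $H_1,\dots,H_{j-1}$.
- Add $\neg L_j$, all vertices $L_j\circ R_j$ and all vertices $Qx\,L_j$. For each predicate symbol add an atom whose arguments are universal terms over the variables and the function symbols of $G$.
- Add a hole $H_j$ that chooses among $L_j$ and the vertices of the preceding item.

At $\rho$, let $H_j$ choose the vertex with the same operator or predicate as $n_j$, or choose $L_j$ if $n_j$ is a hole. Set $L_j$, $R_j$ and the universal terms to match the children or arguments of $n_j$. By induction, $H_j^\rho=n_j^\rho$.

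In $\pi_\rho$, replace $n_j$ by $H_j$, insert the necessary steps (hole), and rename Skolem symbols accordingly. For unused variables $y$, pad Skolem terms with $*$ and environments with $c_y$. The shape is unchanged and the size grows polynomially. After enlarging $G$ and $s$, we may therefore assume that all the $\pi_\rho$ work over $G$ itself.

*The skeleton.* To *collect* on a branch is to apply (merge) once for each sign and vertex occurring on it, using all entries with that sign and vertex, with new selectors as the $q_i$. A *round* consists of collecting and then drawing all conclusions of (lin) and (hole) from the merged entries. Rule (inst) is used once per entry, with a new universal ground term.

At each node of $A$, perform $s$ rounds. At an inner node, then collect once more and apply (split), with new selectors, to the following pairs:

- the $\beta$-pairs of the entries just merged, in both orders;
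- the two idle pairs;
- if there are cuts, a cut pair for each vertex, in both orders, with an environment of new universal terms.

Each round and each split adds $O(|G|)$ entries. There are thus $O(s\,|G|\,|A|)$ entries, and the skeleton size is polynomial.

*The selectors.* Fix $\rho\in W$. The embedding marks a union of branches of $A$. The nodes of $\pi_\rho$ correspond to the marked leaves and to the nodes with two marked children. Going down the marked part, we give each entry of $\pi_\rho$ an *address*: an entry on the current packed branch that is active at $\rho$ and projects to it. The address of the initial entry is the initial entry.

At the node corresponding to a node of $\pi_\rho$, use one round for each of its at most $s$ linear steps. In the merge for the sign and vertex of the premise, set the selector of the premise's address to $1$ and the others to $0$. The merged entry is then active and projects to the premise. If the step is (inst), let the universal term evaluate to the term used. One of the conclusions drawn in the round is now active and projects to the required conclusion. Take it as the address.

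At a node with two marked children, select the premise of the ($\beta$)-step in the same way, or set the universal terms to the environment of the cut. In the split, select only the corresponding pair, in the order dictated by the embedding. Its two conclusions are the new addresses. At a node with one marked child, select only the idle pair that puts $\bot$ on the unmarked child. Set all remaining selectors to $0$.

A branch that leaves the marked part contains an active $\bot$. Any other branch contains the addresses of a closing pair of $\pi_\rho$. So the tableau is closed at $\rho$, which proves 1.

For 2, we may take $s\le|C|$. The skeleton does not depend on the selectors. The procedure just given computes addresses and selector values from $\rho$, $\pi_\rho$, its embedding and the skeleton in polynomial time, without evaluating the circuits of other selectors. Composing a circuit for this procedure with $C$ gives all the selectors at once. The rules add polynomially many further gates. ∎

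We can now state the main result.

**Theorem 13 (Soundness, Completeness and Branching).** *Let $\varphi\in\mathcal L^u$.*

1. *$\vdash_{\mathcal{TC}_g}\varphi$ iff $\vdash_{\mathcal{TC}}d$ for all $d\in\delta(\varphi)$.*
2. *Suppose every $d\in\delta(\varphi)$ has a closed $\mathcal{TC}$-tableau with at most $b$ branches and size at most $s$. Then $\varphi$ has a closed cut-free packed tableau with at most $u(b)$ branches and with skeleton size polynomial in $|\varphi|$ and $s$. Here $u(b)\le b^2$ and $u(b)=O(b^{1.894})$.*
3. *For every $b\ge1$ there is a u-formula all of whose disambiguations have closed $\mathcal{TC}$-tableaux with $b$ branches, and all of whose closed cut-free packed tableaux have at least $u(b)=\Omega(b^{1.728})$ branches.*

*Proof.* Soundness follows from Lemma 11, Lemma 7.1 and the completeness of $\mathcal{TC}$. For 2, we may assume $b\le s$. Apply Lemma 7.2 to each reading, and then Lemma 12.1 with a universal tree that has $u(b)$ leaves. There are finitely many readings, so this also proves completeness. The estimates are Lemma 10 and (5).

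For 3, let $U$ consist of a top hole, $b-1$ fragments of the form $h\vee h'$, and $b$ fragments $P_i\wedge\neg P_i$ with closed atoms $P_i$. The only constraints put all these fragments below the top hole. Each disambiguation of $U$ is a bracketed disjunction of $b$ contradictions, and every tree with $b$ leaves occurs as a bracketing. Each disambiguation of $\neg U$ has a closed $\mathcal{TC}$-tableau with $b$ branches.

Fix a reading $\rho$ of $\neg U$ and a closed cut-free $\rho$-tableau. For the vertex $w$ of a non-top fragment, let $t_w$ be the bracketing tree of $w^\rho$. We claim the following. If, at some point of the tableau, all entries so far on the branch have their vertices on the path from $r$ to $w$ in the reading, then $t_w$ embeds in the shape of the tableau below that point.

We use induction on $t_w$. The case of a leaf is trivial, so let $w$ be a disjunction, and walk down the tableau. Linear steps keep all entries on the path. At a ($\beta$)-step on a proper ancestor of $w$, follow the side that stays on the path. The path contains no atom, so the branch cannot close in this way, and we must meet a ($\beta$)-step on $w$. Its two sides satisfy the hypothesis for the two fragments plugged into $w$. The claim follows.

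So the bracketing given by $\rho$ embeds in the shape of every closed cut-free $\rho$-tableau. By Lemma 11, every tree with $b$ leaves embeds in the shape of any closed cut-free packed tableau for $\neg U$. Smaller trees embed in trees with $b$ leaves, so this shape has at least $u(b)$ leaves. ∎

The lower bound uses nothing about the calculus except Lemma 11. It holds for any calculus whose proof trees embed the shape of a closed cut-free $\rho$-tableau for each reading $\rho$.

Other consequence relations have been proposed for ambiguous languages [Rey95, Dee96]. One may ask, for instance, that each reading of the premises entail *some* reading of the conclusion. For these relations only the final test changes.

**Corollary 14.** *Let $G$ be a choice graph, and let $\mathcal A$ be a family of sets of readings that is closed under supersets. The set of $\rho$ with $r^\rho$ valid belongs to $\mathcal A$ iff some cut-free packed tableau is closed at all members of some $W\in\mathcal A$. If $r^\rho$ has a closed $\mathcal{TC}$-tableau with at most $b$ branches for each $\rho\in W$, then $u(b)$ branches suffice.*

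*Proof.* Lemmas 7, 11 and 12 hold for every choice graph and every set of readings. ∎

### 4.3 Comparing Proof Systems

We now count everything, including guards and the verification of (4). A *proof system* is a polynomial-time decidable relation between proofs and formulas. One system *p-simulates* another if proofs in the second, given with their conclusions, can be translated in polynomial time into proofs of the same formulas in the first. Propositional proof systems are required to be sound and complete [CR79]. One is *p-optimal* if it p-simulates all others. Circuits are handled in the usual way, by auxiliary variables for gates.

**Definition 15 (Projective Systems).** A proof system for $\mathcal L^u$ is *projective* if a polynomial-time algorithm maps any $\varphi$, proof of $\varphi$ and reading $\rho$ of $G_\varphi$ to a closed $\rho$-tableau with cuts.

For a propositional proof system $P$, a proof of $\varphi$ in $\mathcal{TC}_g(P)$ is a packed tableau with cuts for $G_\varphi$, together with a $P$-proof of (4).

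Projective systems are sound by Lemma 7. They include the local calculi whose steps can be justified efficiently. Call a local calculus *effective* if its steps can be recognized in polynomial time and the following holds. From a local step with premise $S:U$ and a plugging of $U$ with result $d$, one can compute in polynomial time:

- a conclusion $S:\psi_j$, and pluggings for $\psi_j$ with some result $d'$;
- unless $d'=d$, a closed $\mathcal{TC}$-tableau with cuts that starts from $S:d$ and from $d'$ with the opposite sign, and does not instantiate their free variables.

Total disambiguation and splitting on negation satisfy this with $d'=d$. Passing to weaker or stronger readings satisfies it whenever the entailments used have efficiently computable classical proofs.

**Proposition 16.** *Every effective local calculus is projective.*

*Proof.* Given a closed local tableau and a reading $\rho$, assign disambiguations to the nodes from the top down, starting with $r^\rho$. Classical steps pass the chosen pluggings on to their conclusions. At a local step, compute $j$ and $d'$, and retain only the $j$th branch. If $d'\ne d$, cut on $d'$ and close one side with a copy of the supplied tableau, using new variables and Skolem symbols.

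The result is a $\mathcal{TC}$-tableau with cuts of polynomial size. It is closed by the substitutions of the inserted tableaux followed by the original one. Apply Lemma 7.2. ∎

**Theorem 17 (Simulation).**

1. *Every $\mathcal{TC}_g(P)$ is sound, complete and projective.*
2. *Every projective system is p-simulated by $\mathcal{TC}_g(P)$ for some $P$.*
3. *Some projective system p-simulates all projective systems iff there is a p-optimal propositional proof system.*
4. *Unless* NP = coNP, *no sound system has, for all valid $\varphi$, proofs of size polynomial in $|\varphi|$ and $s$, where $s$ is the least bound such that each disambiguation has a closed $\mathcal{TC}$-tableau of size at most $s$.*

*Proof.* Item 1 follows from Theorem 13 and Lemmas 7 and 11.

For 2, let $K$ be projective, and let $\pi$ be a $K$-proof of $\varphi$. Fix $\varphi$ and $\pi$ in the extraction algorithm, and follow it by the algorithm of Lemma 10, with $b$ a bound on its running time. This gives, in polynomial time, a tree and a circuit as required in Lemma 12.2. So we can compute a closed packed tableau $\mathcal T(\varphi,\pi)$ in polynomial time.

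Let $P$ accept truth tables, and also accept each such pair $(\varphi,\pi)$ as a proof of (4) for $\mathcal T(\varphi,\pi)$. This is a propositional proof system, and $\mathcal{TC}_g(P)$ p-simulates $K$.

For 3 and 4 we encode truth assignments as readings. Let $\tau$ be a propositional formula in $z_1,\dots,z_n$. Let $V_i$ be the UR with the two disambiguations

$$d_i^0=\neg\forall x\,(A_i(x)\to B_i(x)),\qquad d_i^1=\forall x\,(A_i(x)\to\neg B_i(x)).$$

Obtain $\tau^*$ from the negation normal form of $\tau$ by replacing the literal $z_i$ by $d_i^1$ and the literal $\neg z_i$ by $d_i^0$. Put

$$\varphi_\tau=(V_1\wedge\dots\wedge V_n)\to\tau^*.$$

The readings of $\varphi_\tau$ correspond to the truth assignments $a$, with $V_i$ read as $d_i^{a(i)}$.

If $a$ satisfies $\tau$, a closed $\mathcal{TC}$-tableau for this reading can be found in polynomial time. Decompose $F:\tau^*$, branching at conjunctions and choosing a disjunct true under $a$ at disjunctions. Every branch reaches some $F:d_i^{a(i)}$, and closes against the premise in a constant number of steps.

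If $a$ falsifies $\tau$, the reading is not valid. On a two-element domain, let $A_i$ be empty if $a(i)=1$. If $a(i)=0$, let $A_i$ be the whole domain and $B_i$ a singleton. Then $d_i^{a(i)}$ is true and $d_i^{1-a(i)}$ is false, so the premise holds and $\tau^*$ fails.

Hence $\varphi_\tau$ is valid iff $\tau$ is a tautology. A system as in 4 would thus give polynomial-size certificates for all tautologies. This proves 4.

If $P$ is p-optimal, then $\mathcal{TC}_g(P)$ p-simulates every $\mathcal{TC}_g(P')$, and by 2 every projective system. Conversely, let the projective system $K$ p-simulate all the others. Let $P^*$ accept the $K$-proofs of $\varphi_\tau$ as proofs of $\tau$; this is sound. For any propositional system $P$, let $K_P$ accept $\tau$ together with a $P$-proof of $\tau$ as a proof of $\varphi_\tau$. By the tableaux just constructed and Lemma 7.2, $K_P$ is projective. So $K$ p-simulates $K_P$, and $P^*$ p-simulates $P$. In particular $P^*$ is complete, and it is p-optimal. ∎

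For proof length within the projective systems, the question of a best way to combine disambiguation with deduction is therefore equivalent to the question of Krajíček and Pudlák [KP89] on p-optimal proof systems.

## 5 An Example

We finish with a family on which the saving survives when all costs are counted. Let $U_k$ have a top hole, the fragments $\exists y_i\,h_i$ and $\forall x_i\,h_i'$ for $1\le i\le k$, and the body $R(\bar x,\bar y)$. The constraints put the body below every quantifier, and $\forall x_i$ below $\exists y_i$. The readings are the $(2k)!/2^k$ interleavings of the $k$ prefixes $\exists y_i\forall x_i$. Consider

$$\theta_k=\forall\bar x\,\bigl(U_k\to\exists\bar y\,R(\bar x,\bar y)\bigr).$$

The disambiguations of $U_k$ are sentences, so $\theta_k$ says that each of them implies $\forall\bar x\exists\bar y\,R(\bar x,\bar y)$. Every reading of $\theta_k$ has a closed classical tableau with one branch.

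**Theorem 18.** *Every closed tableau for $\theta_k$ in a local calculus has at least $k!$ branches. There is a closed cut-free packed tableau for $\theta_k$ with one branch, whose size including guards is polynomial in $k$, and for which (4) has an extended Frege proof of polynomial size.*

*Proof.* For a permutation $\sigma$ of $\{1,\dots,k\}$, let

$$w_\sigma=\exists y_{\sigma(1)}\forall x_{\sigma(1)}\cdots\exists y_{\sigma(k)}\forall x_{\sigma(k)}\,R(\bar x,\bar y).$$

Call a u-formula $\psi$ *$\sigma$-good* if there are a number $j$ and a substitution $\eta$ for the first $j$ quantified variables of $w_\sigma$ with two properties.

- Each member of $\delta(\psi)$ comes from a disambiguation of $U_k$ that starts with the same $j$ quantifiers as $w_\sigma$, by deleting these quantifiers and applying $\eta$.
- The formula that comes from $w_\sigma$ in this way belongs to $\delta(\psi)$.

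The formula $U_k$ is $\sigma$-good, and the quantifier rules preserve goodness. We show that a local step with a $\sigma$-good premise $T:\psi$ has a $\sigma$-good conclusion.

Take the domain $\{0,1\}$. Let $R(\bar x,\bar y)$ hold iff $y_{\sigma(i+1)}=x_{\sigma(i)}$ for every $i<k$ such that $\forall x_{\sigma(i)}$ has not been deleted. A member of $\delta(\psi)$ is true if each such $\forall x_{\sigma(i)}$ precedes $\exists y_{\sigma(i+1)}$, since the value can then be copied. Otherwise it is false, since some $x_{\sigma(i)}$ can be chosen to differ from $y_{\sigma(i+1)}$. Together with the constraints of $U_k$, this condition fixes the order of every two consecutive remaining quantifiers of $w_\sigma$. So the member coming from $w_\sigma$ is the only true one. By soundness, some conclusion retains it, and that conclusion is $\sigma$-good.

In a local tableau for $\theta_k$ only local steps branch, and all $T$-nodes are copies or descendants of $T:U_k$. For each $\sigma$ we can therefore follow a branch on which all $T$-nodes are $\sigma$-good. To be closed, it must contain an atomic $T$-node. The steps that lead from $T:U_k$ to any such node remove all $2k$ quantifiers in the order of $w_\sigma$. The branch thus determines $\sigma$, and there are at least $k!$ branches.

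For the packed tableau, apply (sk) to the outer quantifiers, obtaining terms $a_1,\dots,a_k$, and decompose the implication. Both resulting entries have guard $1$, and their environment maps $x_i$ to $a_i$.

Starting with the entry for $U_k$, perform $2k+1$ stages. In each stage, take the entries for fragments produced by the previous one. Remove their quantifiers, using (sk) for $\exists y_i$ and (inst) with the term $a_i$ for $\forall x_i$. Apply (hole) along all edges. Then, for each fragment, merge the entries just obtained, with all $q_i=1$. By induction, the guard of the entry for the label $l$ at stage $j$ is $\mathit{reach}_j(l)$ as defined in (2), up to the simplification of constants.

Merge the entries for the body from all stages. Up to the same simplification, we obtain

$$\Bigl[\,\bigvee_{j<2k+2}\mathit{reach}_j(\mathit{body})\Bigr]\ T:R(\bar x,\bar y)[e].\tag{6}$$

No step has changed the value of any $x_i$, so $e(x_i)=a_i$. Now apply (inst) to $F:\exists\bar y\,R(\bar x,\bar y)$ with the terms $e(y_1),\dots,e(y_k)$. The resulting atom has guard $1$ and the same arguments as (6), so the guards $Eq$ for this pair are all $1$.

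This pair therefore contributes the guard of (6) as a disjunct to $cl(\mathcal T)$. By Example 3 that guard is a conjunct of $\mathit{Adm}$. Extended Frege proves (4) by identifying the two circuits gate by gate. The tableau has $O(k^3)$ entries, each adding polynomially many symbols and gates, and it never branches. ∎

The structure used for $j=0$ makes $w_\sigma$ true and all other disambiguations of $U_k$ false. So the $k!$ formulas $w_\sigma$ are pairwise inequivalent weakest readings, and a method that treats weakest readings one by one must treat all of them.

## 6 Conclusion

We have given a sound and complete tableaux calculus for ambiguous quantification in which branching is bounded in terms of the hardest reading alone. In the cut-free calculus the exact worst case is the size of a universal tree. The other costs of ambiguity lie in the guards and in one propositional tautology. With cuts and a suitable propositional system, they are at most polynomially greater than the costs in any given projective system.

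These results concern the existence and size of proofs, and leave proof search open. The skeleton in Lemma 12 depends only on the formula and on size bounds, so the task is to find its selectors. It would be useful to know for which linguistically natural classes of representations they can be found efficiently, as they can in Section 5.
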